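# A SHORT PROOF OF THE YEN–SACH THEOREM ON LOCALLY LIPSCHITZ INVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Yen and Sach established a diagram of implications between six notions of invexity, relative to a closed convex cone, for locally Lipschitz maps between Euclidean spaces. We derive the whole diagram from one formula for difference quotients, which is proved directly from Rademacher's theorem. No subdifferential calculus is used. The argument also shows that *restricted K-invex* and *invex 1* are the same property. We then give a direct proof, with no continuity assumption, of their theorem that a function which is *invex 0* everywhere has a pseudoconvex extended image.

## 1. INTRODUCTION

Throughout, $X=R^n$, $Y=R^m$, and $K\subset Y$ is a nonempty closed convex cone. Invexity originates with Hanson [6], and its version for cones with Craven [3]. For a differentiable map $f:X\to Y$ and a point $u$, it asks that to each $x\in X$ there correspond a direction $\eta\in X$ with

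$$f(x)-f(u)-f'(u)\eta\in K .$$

When $f$ is only locally Lipschitz, there are several candidates to replace $f'(u)$. Reiland [10] proposed four definitions based on Clarke's derivatives. Two more, based on the tangent cone to the graph of $f(\cdot)+K$, come from Sach and Craven [11] and from Craven, Sach, Yen and Phuong [4]. The main theorem of Yen and Sach [13, Theorem 1] completes partial results of [10, 11] to a diagram relating all six. Its proof quotes a dual description of the tangent cone [11, Lemma 11]. It then uses the upper semicontinuity of the generalised Jacobian, the vector mean-value theorem, and the sum rule and maximum formula for generalised gradients.

Our purpose is to prove that theorem without any of these results. In Section 2 we compute the upper limit of a convex function of the difference quotients of $f$. Taking the function to be a distance identifies the tangent cone, and taking it to be linear gives the facts needed about generalised gradients. Each implication then takes a line or two. The outside tools are the theorems of Rademacher and Fubini, the fundamental theorem of calculus, Jensen's inequality, and the separation of a point from a closed convex cone. We also answer the question asked at the end of Section 2 of [13]. Section 3 treats the other theorem of that paper, replacing its three quoted lemmas by a direct computation.

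The analytic ideas are classical. Integration along almost every line is Clarke's method [2, Proposition 2.6.5]; see also Pang [9, Theorem 3.9]. The linear case of Lemma 1 below is well known ([7], [2, Theorem 2.6.6]). Its convex case restates the known relation between the generalised Jacobian and Thibault's limit sets [8, 12]. What we contribute is the reduction of the whole diagram to this formula, applied directly to the distance from $K$. We have not been able to consult all the later work on these classes, in particular [5], and we claim no priority for the answer to the question.

## 2. THE IMPLICATIONS BETWEEN THE SIX NOTIONS

In this section $f=(f_1,\dots,f_m):X\to Y$ is Lipschitz with constant $l$ near a fixed point $u$, and $D_f$ is the set of points at which $f$ is differentiable. By Rademacher's theorem, $D_f$ contains almost every point near $u$. We write

$$K^+=\{w\in Y:\langle w,k\rangle\ge0\text{ for all }k\in K\},\qquad K^-=-K^+,\qquad f_w=\langle w,f(\cdot)\rangle .$$

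**DEFINITION 1.** [2] The *generalised Jacobian* $Jf(u)$ is the convex hull of the limits $\lim f'(z_i)$, where $z_i\in D_f$ and $z_i\to u$. For a real function $\varphi$ that is Lipschitz near $u$, put

$$\varphi^o(u;\eta)=\limsup_{z\to u,\ t\downarrow0}\frac{\varphi(z+t\eta)-\varphi(z)}{t},\qquad \partial\varphi(u)=\{\nu:\langle\nu,v\rangle\le\varphi^o(u;v)\text{ for all }v\in X\}.$$

Let $\partial f(u)$ be the set of matrices whose $j$th row lies in $\partial f_j(u)$ for every $j$, and let $f^o(u;\eta)=(f_1^o(u;\eta),\dots,f_m^o(u;\eta))$.

**DEFINITION 2.** [2] A vector $v$ belongs to *Clarke's tangent cone* $T_S(a)$ of a set $S$ at $a\in S$ if, whenever $a_i\in S$, $a_i\to a$ and $t_i\downarrow0$, there are $v_i\to v$ with $a_i+t_iv_i\in S$. Let $G=\{(z,b):b\in f(z)+K\}$ be the graph of $\widehat f=f(\cdot)+K$. The *Aubin–Ekeland derivative* of $\widehat f$ at $(u,f(u))$ is

$$D\widehat f_u(\eta)=\{y\in Y:(\eta,y)\in T_G(u,f(u))\}.$$

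The union of these sets over $\eta\in X$ is denoted by $D\widehat f_u(X)$.

**DEFINITION 3.** [4, 10] The function $f$ has one of the properties (A)–(E) at $u$ if, for each $x\in X$, the vector $y=f(x)-f(u)$ satisfies the corresponding condition for some $\eta\in X$.

- **(A)** *K-invex:* $y-A\eta\in K$ for all $A\in\partial f(u)$.
- **(B)** *K-invex in the limit:* $y-f^o(u;\eta)\in K$.
- **(C)** *Restricted K-invex:* $y-A\eta\in K$ for all $A\in Jf(u)$.
- **(D)** *Restricted K-invex in the limit:* $\langle w,y\rangle\le f_w^o(u;\eta)$ for all $w\in K^-$.
- **(E)** *Invex 1:* $y\in D\widehat f_u(\eta)$.

The sixth property is

- **(F)** *Invex 0:* $f(x)-f(u)\in\overline{D\widehat f_u(X)}$ for each $x\in X$.

In the next two lemmas $\eta\in X$ is fixed, and

$$Q(z,t)=\frac{f(z+t\eta)-f(z)}{t}\qquad(t>0).$$

**LEMMA 1.** *For every convex function $p:Y\to R$,*

$$\limsup_{z\to u,\ t\downarrow0}p(Q(z,t))=\max_{A\in Jf(u)}p(A\eta).\tag{1}$$

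PROOF: Let $\beta$ be the upper limit of $p(f'(z)\eta)$ as $z\to u$ in $D_f$, with $z=u$ allowed. Since $p$ is continuous and $f'$ is bounded near $u$, the number $\beta$ is the maximum of $p(A\eta)$ over the limits in Definition 1. By convexity it is also the maximum over $Jf(u)$. The left side of (1) is at least $\beta$, because $Q(z,t)\to f'(z)\eta$ as $t\downarrow0$ for each $z\in D_f$.

Now let $c>\beta$. Choose an open ball $U$ about $u$ on which $f$ is Lipschitz and such that $p(f'(z)\eta)\le c$ for $z\in U\cap D_f$. Fix $t>0$ and consider the open set $V=U\cap(U-t\eta)$. For each $s\in[0,t]$, almost every $z\in V$ satisfies $z+s\eta\in U\cap D_f$. By Fubini's theorem, almost every $z\in V$ satisfies this for almost every $s\in[0,t]$. For such $z$, integrating the derivative of the Lipschitz function $s\mapsto f(z+s\eta)$ and applying Jensen's inequality gives

$$p(Q(z,t))=p\Big(\frac1t\int_0^t f'(z+s\eta)\eta\,ds\Big)\le c .$$

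By continuity, $p(Q(z,t))\le c$ for every $z\in V$. Hence the left side of (1) is at most $c$, for every $c>\beta$. ☐

**LEMMA 2.** *A vector $y$ belongs to $D\widehat f_u(\eta)$ if and only if $y-A\eta\in K$ for all $A\in Jf(u)$.*

PROOF: Apply Lemma 1 to the convex function $p(v)=\operatorname{dist}(y-v,K)$. Since $K$ is closed, the second condition is equivalent to

$$\operatorname{dist}(y-Q(z,t),K)\to0\quad\text{as }z\to u,\ t\downarrow0.\tag{2}$$

Assume (2). Given points $(z_i,b_i)\in G$ tending to $(u,f(u))$ and $t_i\downarrow0$, we can choose $y_i\in Q(z_i,t_i)+K$ with $y_i\to y$. Then $b_i+t_iy_i\in f(z_i+t_i\eta)+K$, that is, $(z_i,b_i)+t_i(\eta,y_i)\in G$. So $y\in D\widehat f_u(\eta)$.

Conversely, let $y\in D\widehat f_u(\eta)$, $z_i\to u$ and $t_i\downarrow0$. Definition 2, applied to the points $(z_i,f(z_i))$, provides $(\eta_i,y_i)\to(\eta,y)$ with

$$y_i-t_i^{-1}[f(z_i+t_i\eta_i)-f(z_i)]\in K .$$

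For large $i$ this vector is within $\|y-y_i\|+l\|\eta-\eta_i\|$ of $y-Q(z_i,t_i)$, and (2) follows. ☐

**THEOREM 1.** *Let $f$ be Lipschitz near $u$ and let $K$ be a closed convex cone. The following implications hold at $u$:*

$$\begin{array}{ccccccc}(A)&\Rightarrow&(C)&\Leftrightarrow&(E)&\Rightarrow&(F)\\ \Downarrow&&&&\Downarrow&&\\ (B)&&&&(D)&&\end{array}$$

*If $K^+\subset R^m_+$, then also $(B)\Rightarrow(A)$. In that case $(A)\Leftrightarrow(B)$ and $(B)\Rightarrow(E)$.*

This contains both diagrams of [13, Theorem 1], together with the additional implication $(E)\Rightarrow(C)$.

PROOF: Lemma 1 with $p=\langle w,\cdot\rangle$ gives

$$f_w^o(u;\eta)=\max_{A\in Jf(u)}\langle w,A\eta\rangle\qquad(w\in Y,\ \eta\in X).\tag{3}$$

Take for $w$ the $j$th coordinate vector. Then (3) shows that the $j$th row $\nu$ of every member of $Jf(u)$ lies in $\partial f_j(u)$. It also shows that, for a given $\eta$, one such row satisfies $\langle\nu,\eta\rangle=f_j^o(u;\eta)$. The rows of a member of $\partial f(u)$ can be chosen independently, so

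$$Jf(u)\subset\partial f(u),\qquad f^o(u;\eta)\in\{A\eta:A\in\partial f(u)\}.\tag{4}$$

In each implication below, $y=f(x)-f(u)$ and $\eta$ are kept fixed.

$(A)\Rightarrow(C)$ and $(A)\Rightarrow(B)$: These follow from the two parts of (4).

$(C)\Leftrightarrow(E)$: This is Lemma 2.

$(E)\Rightarrow(F)$: We have $D\widehat f_u(\eta)\subset\overline{D\widehat f_u(X)}$.

$(E)\Rightarrow(D)$: Take any $A\in Jf(u)$. By Lemma 2, $y-A\eta\in K$. For $w\in K^-$, this and (3) give $\langle w,y\rangle\le\langle w,A\eta\rangle\le f_w^o(u;\eta)$.

$(B)\Rightarrow(A)$ *when* $K^+\subset R^m_+$: No $w\in K^+$ is negative at a point of $R^m_+$, so $R^m_+\subset K$ by separation. For $A\in\partial f(u)$, Definition 1 gives $f^o(u;\eta)-A\eta\in R^m_+$. Therefore

$$y-A\eta=[y-f^o(u;\eta)]+[f^o(u;\eta)-A\eta]\in K+K=K.\qquad ☐$$

**REMARK 1.** By separation, Lemma 2 and (3) yield

$$D\widehat f_u(\eta)=\{y:\langle w,y\rangle\ge f_w^o(u;\eta)\text{ for all }w\in K^+\}.$$

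This is the formula of Sach and Craven on which the proof in [13] rests. Conversely, their formula and (3) imply Lemma 2. The proof above does not need the dual description.

Yen and Sach asked whether $(A)\Rightarrow(C)$ and $(C)\Rightarrow(E)$ both fail to be reversible. Theorem 1 shows that the second is always reversible. The first is not, even for a pointed cone with $K^+\subset R^m_+$.

**EXAMPLE 1.** $[(C)\nRightarrow(A)]$ Take $X=R$, $Y=R^2$, $u=0$ and

$$f(x)=(\max(x,0),\min(x,0)),\qquad K=\{y:2y_1+y_2\ge0,\ y_1+2y_2\ge0\}.$$

Then $Jf(0)$ is the segment joining $(1,0)$ to $(0,1)$, while $\partial f(0)=[0,1]^2$. For $x\ge0$, condition (C) holds with $\eta=0$. For $x<0$, take $\eta=2x$. At the two ends of the segment, $f(x)-A\eta$ equals $|x|(2,-1)$ and $|x|(0,1)$. Both vectors lie in $K$, so (C) holds by convexity. Condition (A) fails at $x=-1$ for every $\eta$, since $0\in\partial f(0)$ and $f(-1)=(0,-1)\notin K$.

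## 3. THE EXTENDED IMAGE

Definition 2 and property (F) make sense for every function $f:X\to Y$, and we now drop the Lipschitz assumption.

**DEFINITION 4.** *Bouligand's tangent cone* $T'_C(a)$ of $C\subset Y$ at $a\in C$ is the closed cone of vectors $v$ for which $a+t_iv_i\in C$ along some sequences $v_i\to v$ and $t_i\downarrow0$. Following Borwein [1], we call $C$ *pseudoconvex* at $a$ if $C-a$ lies in the closed convex hull of $T'_C(a)$.

The next statement is [13, Theorem 2] without its continuity hypothesis. The inclusion (5) already appears in the proof given there, as does the projection of tangent vectors from $G$ to $C$. The last paragraph of our proof is the standard nearest-point argument, which replaces the appeal to Borwein's convexity criterion.

**THEOREM 2.** *Suppose that $f:X\to Y$ is invex 0 at every point of $X$, and put $C=f(X)+K$. Then*

$$C-a\subset T'_C(a)\qquad\text{for all }a\in C.\tag{5}$$

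*In particular, $C$ is pseudoconvex at each of its points. If $C$ is closed, it is convex.*

PROOF: Let $a=f(u)+q$ and $b=f(x)+k$, where $q,k\in K$. For $y\in D\widehat f_u(X)$, Definition 2 with the constant sequence $(u,f(u))$ and $t_i=1/i$ provides $y_i\to y$ with $f(u)+t_iy_i\in C$. Then

$$a+t_i(y_i+k-q)=[f(u)+t_iy_i]+[t_ik+(1-t_i)q]\in C+K=C,$$

so $y+k-q\in T'_C(a)$. As $T'_C(a)$ is closed, the same holds for all $y\in\overline{D\widehat f_u(X)}$. By (F) we may take $y=f(x)-f(u)$, which gives $b-a\in T'_C(a)$. This proves (5).

Suppose that $C$ is closed. Given $z\notin C$, let $a$ be a point of $C$ nearest to $z$. If $a+t_iv_i\in C$, with $v_i\to v$ and $t_i\downarrow0$, then $\|z-a-t_iv_i\|^2\ge\|z-a\|^2$. Expanding, dividing by $t_i$ and passing to the limit gives $\langle z-a,v\rangle\le0$. By (5), $C$ lies in the half-space $\{b:\langle z-a,b-a\rangle\le0\}$, which does not contain $z$. Thus $C$ is an intersection of half-spaces, and so is convex. ☐
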